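# Pole-Zero Placement in Two-Channel Moment Matching: The Exact Limit for Real Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many poles and zeros can be prescribed in a real two-input two-output model of order $\nu$. The model matches $\nu$ tangential moments of a proper or improper plant at distinct points, along with the plant's invertible value at a real centring point. For $\nu\ge5$ and generic data, $\beta$ poles and $\gamma$ zeros can be placed whenever $\min\{\beta,\gamma\}$ is at most the largest even integer below $\nu$. If at most one interpolation point is real, this condition is also necessary, wherever the poles and zeros are to be placed. The guaranteed total is therefore $2\nu-1$ for odd $\nu$ and only $2\nu-3$ for even $\nu$, although the gain has $2\nu$ entries. One additional state, or a third channel, removes the obstruction.

## I. Introduction

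### A. Context

Time-domain moment matching [2] describes interpolants of order $\nu$ through a free gain, and [3] showed how to spend this gain on poles and zeros. Militaru, Jungheatu, Sperilă and Ionescu [1] recently extended the technique to improper plants, in continuous and discrete time, by means of centred realisations and a Möbius mapping. Both [1] and [3] treat scalar plants and prescribe $\beta$ poles and $\gamma$ zeros with $\beta+\gamma\le\nu$, the number of entries in the gain. The multivariable case is left open in [1].

### B. Motivation

With $m$ inputs, the same family matches tangential moments [4] and its gain has $m\nu$ entries. Two channels thus form the first case in which all $2\nu$ poles and zeros might be prescribed. The multivariable formula in [5] spends the whole gain on the zeros, while the theory in [6] also fixes the pole and zero directions, which are free here. Simultaneous pole assignment [7] is related, but concerns generic tuples of systems. The two systems arising below share their state matrix, so they are not generic.

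Static output feedback suggests what to expect over the reals. There, generic pole placement can fail when parameters and constraints are equal in number [8], but one spare parameter is enough [9], [10]. Moment matching turns out to behave differently.

### C. Contribution

We consider distinct interpolation points and plants that are invertible at the centring point. Our main result gives a condition on $(\nu,\beta,\gamma)$ under which a real gain exists for generic two-channel data. When the condition fails and at most one interpolation point is real, we construct an open set of data admitting no real model. For even $\nu\ge6$, this happens even with *two* spare parameters.

The same obstruction can exclude every stable minimum-phase model of order $\nu$. We also show that it disappears at order $\nu+1$ and, for generic data, with three or more channels.

### D. Paper Structure

Section II fixes the setting and Section III states the results. Section IV gives two explicit counterexamples and Section V concludes. The main proofs are in the Appendix.

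## II. Preliminaries

### A. Notation

We write $j=\sqrt{-1}$, and $e_1,e_2$ for the first two unit vectors. For a polynomial $u(x)$, the coefficient of $x^k$ is $[u]_k$, and $u^*$ is obtained by conjugating all coefficients. The adjugate of a matrix is denoted by $\operatorname{adj}$, which is a linear operation on $2\times2$ matrices.

For $a,b\in\mathbb C^2$, let $a\wedge b:=a_1b_2-a_2b_1$ and $a^\perp:=[\,a_2\ \ {-a_1}\,]$. Then $b^\perp a=a\wedge b$, and the matrix with rows $a^\perp$ and $c$ has determinant $ca$.

### B. Centred Realisations and the Möbius Mapping

Let $\mathbf G(\lambda)$ be a real-rational $m\times m$ matrix, possibly improper. Fix $\lambda_0\in\mathbb R$ such that $D:=\mathbf G(\lambda_0)$ is finite and invertible. Following [1], we use the variable
$$x=\mathfrak f(\lambda):=1/(\lambda-\lambda_0),$$
in which poles and zeros at $\lambda=\infty$ lie at $x=0$.

Let $\mu_1,\dots,\mu_\nu\neq\lambda_0$ be distinct points of the Riemann sphere, closed under conjugation, which are not poles of $\mathbf G$. Take directions $l_i\in\mathbb C^m$, conjugate at conjugate points, and set
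$$s_i:=\mathfrak f(\mu_i),\qquad \omega(x):=\prod_{i}(x-s_i),\qquad w_i:=D^{-1}\mathbf G(\mu_i)l_i .$$

The points are fixed throughout. The *data* $(l_i,w_i)_i$ range over a real vector space of dimension $2m\nu$. A property holds for *generic* data if it holds outside the zero set of a non-zero polynomial on this space.

**Definition II.1.** A *model of order $d$* is a real triple $(F,B,C)$, with $F\in\mathbb R^{d\times d}$ having no $s_i$ as an eigenvalue, such that
$$l_i+C(s_iI-F)^{-1}Bl_i=w_i\quad\text{for all } i. \tag{1}$$
Its *pole* and *zero polynomials* are $p:=\det(xI-F)$ and $q:=\det(xI-F+BC)$.

In the terminology of [1], a model is the centred realisation $(I+\lambda_0F,B,DC,D,F)_{\lambda_0}$ of
$$\mathbf H(\lambda)=D\left(I+C(\mathfrak f(\lambda)I-F)^{-1}B\right). \tag{2}$$
It satisfies $\mathbf H(\mu_i)l_i=\mathbf G(\mu_i)l_i$ and $\mathbf H(\lambda_0)=\mathbf G(\lambda_0)$. An uncontrollable or unobservable eigenvalue is a root of both $p$ and $q$, so the model is minimal if these are coprime.

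Let $S:=\operatorname{diag}(s_i)$, and let $L$ and $W$ have columns $l_i$ and $w_i$. The multivariable form of the family in [1] is $(S-KL,\,K,\,W-L)$, for which
$$p=\det(xI-S+KL),\qquad q=\det(xI-S+KW). \tag{3}$$
We call the $\nu\times m$ gain $K$ *real* if its rows at conjugate points are conjugate. One fixed change of basis then makes $S,L,W,K$ real in the usual sense.

**Lemma II.1.** *Let $p,q$ be real and monic of degree $d$, with $p,q,\omega$ pairwise coprime. Let $N$ be a real $2\times2$ polynomial matrix of degree $d$ such that $[N]_d=I$, $\det N=pq$ and $N(s_i)l_i=p(s_i)w_i$ for all $i$. Then there is a model of order $d$ with pole polynomial $p$ and zero polynomial $q$.*

*Proof.* The characteristic polynomial of a minimal realisation of a proper rational matrix is the least common denominator of all its minors [11]. For $N/p$, whose determinant is $q/p$, this is $p$. A real minimal realisation of $N/p$ is therefore the required model. ∎

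## III. Main Results

### A. Problem Statement

The *targets* are real monic polynomials $p_0$ and $q_0$, of degrees $\beta\le\nu$ and $\gamma\le\nu$, with $p_0,q_0,\omega$ pairwise coprime. Their roots are the images under $\mathfrak f$ of the desired poles and zeros, which may be repeated or infinite. We seek a real triple of order $\nu$ such that:

- A) it is a model of the data;
- B) $p_0$ divides $p$;
- C) $q_0$ divides $q$.

A real $K$ is called a *placing gain* if the polynomials (3) satisfy B) and C), and $p,q,\omega$ are pairwise coprime. The resulting model is minimal, so the prescribed points are poles and zeros of $\mathbf H$ itself.

### B. The Exact Limit for Two Channels

The answer is governed by the condition
$$\min\{\beta,\gamma\}\le2\left\lfloor\tfrac{\nu-1}{2}\right\rfloor\qquad\text{or}\qquad\beta+\gamma\le\left\lceil\tfrac{3\nu}{2}\right\rceil, \tag{4}$$
whose second alternative matters only for $\nu\in\{1,2,4\}$.

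**Theorem III.1.** *Let $m=2$, and fix the interpolation points and the targets.*

*a) If (4) holds, then generic data admit a placing gain.*

*b) If (4) fails and at most one $s_i$ is real, then there is a non-empty open set of data for which no real triple of order $\nu$ achieves A), B) and C).*

*Proof.* See the Appendix. ∎

Point b) covers every model of order $\nu$, whether or not it belongs to the family (3). The table lists the failing pairs, and the largest total $\beta+\gamma$ that is guaranteed for every split into poles and zeros.

| Order $\nu$ | Pairs $(\beta,\gamma)$ violating (4) | Guaranteed total |
|---|---|---|
| $1$ | none | $2$ |
| $2$, or odd and $\ge3$ | $(\nu,\nu)$ | $2\nu-1$ |
| $4$ | $(4,4),(4,3),(3,4)$ | $6$ |
| even and $\ge6$ | all with $\beta,\gamma\ge\nu-1$ | $2\nu-3$ |

**Remark III.1.** The failure is not caused by a dependence among the constraints. Complete the targets to $p,q$ of degree $\nu$, with $p,q,\omega$ pairwise coprime, and take every $l_i=e_1$. The data then fix the first column of $N$ in Lemma II.1. If its entries are coprime, $\det N=pq$ is a nonsingular linear system for the second column. By the implicit function theorem, all $2\nu$ constraints can thus be met on *another* open set of data.

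### C. Extent of the Obstruction

The next two results show that Theorem III.1 b) extends neither to a higher order nor to more channels.

**Proposition III.1.** *Let $m=2$, and let all $l_i$ and $w_i$ be non-zero. For any real monic $p,q$ of degree $\nu+1$, with $p,q,\omega$ pairwise coprime, there is a model of order $\nu+1$ with pole polynomial $p$ and zero polynomial $q$.*

*Proof.* See the Appendix. ∎

**Proposition III.2.** *If $m\ge3$, then for any targets generic data admit a placing gain.*

*Proof.* See the Appendix. ∎

**Remark III.2.** The data constructed for Theorem III.1 b) have non-zero $l_i$ and $w_i$. By Proposition III.1, they come from plants of McMillan degree $\nu+1$ that have the targets among their own poles and zeros. The obstruction therefore also affects the *retention* of plant poles and zeros, which is the application in [1].

It can persist even when the locations are left free.

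**Corollary III.1.** *For every $\nu\ge2$, in either continuous or discrete time, there are a centring point, $\nu$ interpolation points with directions, and a stable minimum-phase $2\times2$ plant of McMillan degree $\nu+1$, such that no model of order at most $\nu$ is stable and minimum-phase. The same holds for all nearby data.*

*Proof.* See the Appendix. ∎

### D. Numerical Considerations

The main construction for Theorem III.1 a) needs one real root of a scalar polynomial and one linear system with a weighted Laplacian matrix. It places the poles and zeros exactly, for data arbitrarily close to the given ones. Exact matching for generic data then follows from a non-constructive argument.

The construction sends an unconstrained pole or zero towards $\lambda_0$, in the spirit of the high-gain dependent compensators of [9], [10]. We make no claim about its conditioning.

## IV. Numerical Examples

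Both examples use $\lambda_0=0$.

### A. Four Constraints on Four Parameters

Interpolate at $\mu=\pm j$ and take, in a real basis,
$$S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad L=I,\qquad W=\operatorname{diag}(2,3).$$
The targets $p_0=x^2+2x+2$ and $q_0=x^2+5x+14$ ask for poles and zeros in the left half-plane. We have
$$S-KL=:\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad S-KW=\begin{bmatrix}2a&3b-2\\2c+1&3d\end{bmatrix}.$$
The traces give $a=d=-1$, and the determinants give $bc=-1$ and $3b=4c$. Hence $b^2=-4/3$, so there are two complex gains and no real one.

### B. Ten Constraints on Twelve Parameters

Let $\omega=x^6-x^4+1$, with roots $s_1,s_2,s_3$ in the upper half-plane. We ask for five poles at $\lambda=-1$ and five zeros at $\lambda=1$, so that $p_0=(x+1)^5$ and $q_0=(x-1)^5$. The polynomial $\hat u:=x(x^2-1)(x^2-2)+j$ satisfies
$$\hat u\hat u^*-p_0q_0=(2-x^2)\,\omega. \tag{5}$$

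For $i=1,2,3$, take $l_i=(1,j)^\top$ and $w_i=l_i\,\hat u(s_i)/p_0(s_i)$. Identity (5) gives property (13) of the Appendix. The residue theorem gives
$$2\operatorname{Re}\sum_{i=1}^3\frac{\hat u^*(s_i)}{\omega'(s_i)}=1-\frac1\pi\int_{\mathbb R}\frac{dx}{\omega(x)}\ne1,$$
which is property (14). Part III of the proof of Theorem III.1 b) then shows that no real sixth-order model meets these targets, for these data or for any nearby data.

## V. Conclusion

A second channel almost doubles the number of poles and zeros that the approach of [1] can prescribe for generic data. Over the reals, the limit depends on the parity of the order and can fall three short of the parameter count. Necessity has been proved when at most one interpolation point is real, which includes all finite points on the imaginary axis. Whether several real points permit more constraints remains open.

## Appendix

Vectors and scalars indexed by the points are always chosen conjugate at conjugate points, unless stated otherwise. We may change basis in $\mathbb R^m$, since $(F,BT^{-1},TC)$ is a model of the data $(Tl_i,Tw_i)$ with the same $p$ and $q$.

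**Lemma A.1.** *Suppose that a dense set of data has models of order $\nu$ satisfying B) and C), with $p,q,\omega$ pairwise coprime. Then generic data admit a placing gain.*

*Proof.* Take such a model and work in a real basis for $S$. For any $L$, let $P(L)$ be the unique solution of $PS=FP+BL$. Condition (1) reads $W=L+CP(L)$. If $P(L)$ is invertible, then $K=P(L)^{-1}B$ is a placing gain for these data.

Since $(F,B)$ is controllable, there are $L_0$ and an invertible $P_0$ with $F+BL_0=P_0SP_0^{-1}$. Hence $P(L_0P_0)=P_0$, and the polynomial $\det P(L)$ is non-zero. Perturbing $L$ shows that the data admitting a placing gain are dense.

By the Tarski–Seidenberg theorem, these data form a semialgebraic set. Its complement is semialgebraic with empty interior, so it lies in a proper algebraic set [12]. ∎

**Lemma A.2.** *Let $m=2$. Consider the following equations in a real $2\times2$ polynomial matrix $N$ and real polynomials $p,q$, all of degree at most $\nu$:*
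$$N(s_i)l_i=p(s_i)w_i,\qquad \operatorname{adj}N(s_i)\,w_i=q(s_i)l_i\quad\text{for all } i, \tag{6a}$$
$$[N]_\nu=[p]_\nu I=[q]_\nu I,\qquad \operatorname{tr}[N]_{\nu-1}=[p+q]_{\nu-1}, \tag{6b}$$
$$\det N=pq,\qquad p_0\mid p,\qquad q_0\mid q. \tag{6c}$$
*If zero is their only solution, then A)–C) cannot be achieved for any nearby data and nearby monic $p_0,q_0$ of the same degrees.*

*Proof.* A model achieving B) and C) gives the solution $N=p\,(I+C(xI-F)^{-1}B)$. Indeed, the second equation in (6a) follows from the first, from $\operatorname{adj}(N)N=pqI$ and from $p(s_i)\neq0$. The trace equation is the coefficient of $x^{2\nu-1}$ in $\det N=pq$.

The equations are homogeneous in $(N,p,q)$, so non-zero solutions can be scaled to unit norm. They are also closed under limits of the solutions, data and targets. The claim follows by compactness of the unit sphere. ∎

### Proof of Theorem III.1 a)

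Parts I–III treat the first alternative in (4), and Part IV treats the remaining cases.

The notion of a placing gain is symmetric under $(L,p_0)\leftrightarrow(W,q_0)$, so assume that $\gamma\le2\lfloor(\nu-1)/2\rfloor$. After multiplying the targets by suitable real factors, $p:=p_0$ has degree $\nu$, while $q_0$ has degree $\nu-1$ for odd $\nu$ and $\nu-2$ for even $\nu$.

**I) A scalar equation.** We claim that, for generic data, there are $b\in\mathbb R^2$ and a real monic multiple $q_1$ of $q_0$, of degree $\nu-1$ and coprime to $p\omega$, such that all $b\wedge w_i\ne0$ and
$$\sum_i\rho_i\,\frac{b\wedge l_i}{b\wedge w_i}=1,\qquad\rho_i:=\frac{q_1(s_i)}{\omega'(s_i)}. \tag{7}$$

For even $\nu$, take $b=e_1$ and $q_1=(x-\zeta)q_0$. Then (7) is a real linear equation in $\zeta$. For generic data it has a solution, and this solution is not a root of $p\omega$.

For odd $\nu$, take $q_1=q_0$. Clearing denominators gives the real binary form
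$$\varphi(b)=\sum_i\rho_i\,(b\wedge l_i)\prod_{k\ne i}(b\wedge w_k)-\prod_k(b\wedge w_k).$$
Its degree is odd, so it has a real zero $b\ne0$. Generically $w_i\wedge l_i\ne0$ and $w_i\wedge w_k\neq0$ for $k\ne i$. Then $\varphi(w_i)\ne0$, so $b\wedge w_i\ne0$.

**II) A Laplacian system.** Fix such data and change basis so that $b=e_1$. With $\tau_i:=\rho_i/w_{i2}\ne0$, equation (7) becomes $\sum_i\tau_il_{i2}=1$. Define
$$(\mathcal Lz)_i:=\sum_{k\ne i}\tau_i\tau_k\,\frac{l_i\wedge l_k}{s_i-s_k}\,(z_k-z_i). \tag{8}$$
The weights are symmetric in $i$ and $k$, so the entries of $\mathcal Lz$ sum to zero.

The minor of $\mathcal L$ omitting the first row and column is a homogeneous polynomial in the $l_i$. It is not the zero polynomial: at the complex point $l_1=e_1$, $l_2=\dots=l_\nu=e_2$, the submatrix is diagonal and nonsingular. By homogeneity, it cannot vanish on an open part of the real affine hyperplane $\sum_i\tau_il_{i2}=1$. After an arbitrarily small perturbation of the $l_i$ within this hyperplane, all $l_i\neq0$ and the range of $\mathcal L$ contains every vector with zero sum.

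Let $\pi_i:=p(s_i)/\omega'(s_i)$, choose rows $c_i$ with $c_il_i=\pi_iw_{i2}$, and set
$$a:=\sum_i\frac{\tau_il_i^\perp}{x-s_i},\qquad c:=e_2^\top+\sum_i\frac{c_i}{x-s_i},\qquad\Delta:=\det\begin{bmatrix}a\\c\end{bmatrix}-\frac{pq_1}{\omega^2}.$$
The coefficient of $(x-s_i)^{-2}$ in $\Delta$ is $\tau_ic_il_i-\pi_i\rho_i=0$. At infinity, both terms of $\Delta$ equal $1/x+O(x^{-2})$. Hence $\Delta$ has at most simple poles, with residues summing to zero.

Replacing each $c_i$ by $c_i+\tau_iz_il_i^\perp$ preserves $c_il_i$ and adds $(\mathcal Lz)_i$ to the residue at $s_i$. We can therefore arrange that $\Delta\equiv0$. Averaging $z$ with its conjugate solution keeps $c$ real.

**III) The models.** At infinity, $a=[\,1\ \ \kappa\,]/x+O(x^{-2})$ for some real $\kappa$. For real $y$, put
$$N_y:=\omega\begin{bmatrix}(x-y)a-\kappa c\\c\end{bmatrix}. \tag{9}$$
This is a real polynomial matrix of degree $\nu$, with $[N_y]_\nu=I$ and $\det N_y=pq$, where $q:=(x-y)q_1$. For large $y$, the polynomials $p,q,\omega$ are pairwise coprime.

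Choose $v_i$ with $l_i^\perp v_i=1$, and define
$$\delta_i:=\frac{\pi_iw_{i1}+\kappa c_il_i}{(s_i-y)\tau_i-\kappa c_iv_i},\qquad l_i^y:=l_i+\delta_iv_i,\qquad w_i^y:=\frac{N_y(s_i)\,l_i^y}{p(s_i)}.$$
Substitution gives $w_i^y=w_i+(\delta_ic_iv_i/\pi_i)e_2$. Since $\delta_i=O(1/y)$, the data $(l_i^y,w_i^y)$ tend to $(l_i,w_i)$. By Lemma II.1, they have models with polynomials $p$ and $q$. Lemma A.1 now applies.

**IV) Small orders.** For $\nu=1$, (3) gives two linear equations in $K$, which are nonsingular if $l_1\wedge w_1\ne0$. By symmetry and by enlarging targets, only $(\nu,\beta,\gamma)=(2,2,1)$ and $(4,3,3)$ remain.

Let $t:=\nu/2$, factor $q_0=q_1q_2$ over $\mathbb R$ into monic factors with $\deg q_1=t$, and write $K=[\,g'\ \ g\,]$. Recall that $q=\omega\det(I+W(xI-S)^{-1}K)$, and similarly for $p$.

First require that $q_1$ divide the column $\omega\,(e_1+W(xI-S)^{-1}g')$. These are $\nu$ linear equations in $g'$, and they ensure $q_1\mid q$. The conditions $p_0\mid p$ and $q_2\mid(q/q_1)$ are then $\nu$ linear equations in $g$. Nonsingularity of both systems, together with pairwise coprimality of $p,q,\omega$, is a Zariski-open condition on the data. For real data, the unique solution is real. One complex instance therefore suffices.

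Take $w_i=(s_i^t,1)^\top$. A homogeneous solution of the first system gives $\omega W(xI-S)^{-1}g'=q_1z$, with $\deg z<t$ and $z(s_i)\wedge w_i=0$. Then $z_1-x^tz_2$ has $\nu$ roots and degree below $\nu$, so $z=0$ and $g'=0$. The unique solution makes the column equal to $q_1\,(x^t,1)^\top$, whence
$$\frac q{q_1}=x^t+\sum_ig_i\,\frac{x^t-s_i^t}{x-s_i}. \tag{10}$$

Fix monic multiples $p,q$ of the targets, of degree $\nu$, with $p,q,\omega$ pairwise coprime. A generic solution $g$ of (10) has no zero entry. With $l_i:=e_2\,p(s_i)/(g_i\omega'(s_i))$, the pole polynomial is $\omega\,\big(1+\sum_il_{i2}g_i/(x-s_i)\big)=p$.

For a homogeneous solution $\tilde g$ of the second system, $\omega\sum_il_{i2}\tilde g_i/(x-s_i)$ is a multiple of $p_0$ of degree below $\nu$. If $\nu=2$, this forces $\tilde g=0$.

If $\nu=4$, write $p=(x-y)p_0$ and $q_2=x-\zeta$, having chosen $y\ne-\zeta$. Then $\tilde g_i=\sigma g_i/(s_i-y)$ for a scalar $\sigma$, and the last equation reads
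$$\sigma\sum_ig_i\,\frac{\zeta+s_i}{s_i-y}=0.$$
Equation (10) fixes only $\sum g_i$ and $\sum g_is_i$, and the displayed sum is linearly independent of these two. It is thus non-zero for generic $g$, so $\sigma=0$. ∎

### Proof of Theorem III.1 b)

We construct data satisfying the hypothesis of Lemma A.2. The argument uses only that $p_0q_0$ is coprime to $\omega$. Equations (6) are symmetric under exchanging $N,p,p_0,l_i$ with $\operatorname{adj}N,q,q_0,w_i$, so assume that $\beta\ge\gamma$.

**I) Data with a complex structure.** Let $n_c:=\lfloor\nu/2\rfloor$. Label the non-real points $s_i,\bar s_i$ for $1\le i\le n_c$, and call the real point $s_0$ if $\nu$ is odd. Let $t:=(1,j)^\top$. In the basis $(t,\bar t)$, a real polynomial matrix and its adjugate take the form
$$N=\begin{bmatrix}u&v\\v^*&u^*\end{bmatrix},\qquad\operatorname{adj}N=\begin{bmatrix}u^*&-v\\-v^*&u\end{bmatrix},$$
with complex polynomials $u,v$.

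For $1\le i\le n_c$, take $l_i=t$ and $w_i=h_it$, with $h_i\ne0$ to be chosen. Every solution of (6) then satisfies
$$\begin{gathered}u(s_i)=h_ip(s_i),\qquad u^*(s_i)=q(s_i)/h_i,\\ [u]_\nu=[p]_\nu=[q]_\nu,\qquad2\operatorname{Re}[u]_{\nu-1}=[p+q]_{\nu-1},\\ |u|^2-pq=|v|^2\quad\text{on }\mathbb R.\end{gathered} \tag{11}$$
For odd $\nu$, also take $l_0=t+\bar t$ and $w_0=h_0t+\bar h_0\bar t$. At $s_0$, (6a) gives $u+v=h_0p$ and $h_0\bar u-\bar h_0v=q$. Eliminating $v$ yields
$$2\operatorname{Re}\big(\bar h_0u(s_0)\big)=|h_0|^2p(s_0)+q(s_0). \tag{12}$$

If $\nu=2$, then $p=\ell p_0$ and $q=\ell q_0$ for a real $\ell$. By interpolation, $[u]_1=\ell\,([\omega]_1+a+a')$, where
$$a=\frac{h_1p_0(s_1)}{\omega'(s_1)},\qquad\overline{a'}=\frac{q_0(s_1)}{h_1\omega'(s_1)}.$$
Choose $h_1$ so that $a$ is large and positive. The second line of (11) forces $\ell=0$, and then $u=v=0$. From now on, let $\nu\ge3$.

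**II) A reference polynomial.** Set $e:=1$ if $\beta=\gamma=\nu-1$, and $e:=0$ otherwise. Set $\hat q:=q_0$ if $\beta=\gamma$, and $\hat q:=xq_0$ otherwise. In the latter case $\nu$ is even, so no interpolation point is zero. Thus $r:=p_0\hat q$ is monic of degree $2(\nu-e)$ and coprime to $\omega$.

We construct a monic complex polynomial $\hat u$ of degree $\nu-e$ such that
$$\begin{gathered}\hat u\hat u^*-r\ \text{ vanishes at }s_1,\dots,s_{n_c},\text{ has degree }2(\nu-e)-2,\\ \text{and has a negative leading coefficient.}\end{gathered} \tag{13}$$

Let $\mathcal I$ consist of $1,\dots,n_c$, together with $0$ if $\nu$ is odd. The list of pairs violating (4) shows that $|\mathcal I|=\lceil\nu/2\rceil\ge e+2$. Put
$$\frac{\hat u}{\omega}:=1-e+\sum_{i\in\mathcal I}\frac{a_i}{x-s_i}+\sum_{i=1}^{n_c}\frac{a_i'}{x-\bar s_i},\qquad\overline{a_i'}:=\frac{r(s_i)}{a_i\,\omega'(s_i)^2}.$$
The choice of $a_i'$ gives the vanishing required in (13).

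Let $M_k:=\sum a_is_i^k+\sum a_i'\bar s_i^{\,k}$, and expand $r/\omega^2=x^{-2e}(1+r_1/x+r_2/x^2+\cdots)$. We impose $M_e=r_1/2$, and also $M_0=1$ if $e=1$. Then $\hat u$ is monic of degree $\nu-e$, and
$$\frac{\hat u\hat u^*-r}{\omega^2}=\Big(\frac{r_1^2}4-r_2+2\operatorname{Re}M_{e+1}\Big)x^{-2e-2}+O(x^{-2e-3}).$$

To meet these $e+1$ equations, let $\theta:=\prod_{i\in\mathcal I}(x-s_i)$, and let $g$ be monic of degree $|\mathcal I|-e-2$ and coprime to $\theta$. Take
$$a_i=-\frac{g(s_i)}{\varepsilon\,\theta'(s_i)}+\xi_i,$$
where the complex vector $\xi$ is supported on $e+1$ fixed indices. By Lagrange interpolation, $\sum_{i\in\mathcal I}g(s_i)s_i^k/\theta'(s_i)$ equals $0$ for $k\le e$ and $1$ for $k=e+1$.

Each $a_i'$ extends smoothly in $(\varepsilon,\xi)$ to $\varepsilon=0$, where it vanishes. There, the equations form a nonsingular Vandermonde system in $\xi$. The implicit function theorem gives a bounded solution $\xi(\varepsilon)$, and then $M_{e+1}=-1/\varepsilon+O(1)$. Hence (13) holds for small $\varepsilon>0$.

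Define $h_i:=\hat u(s_i)/p_0(s_i)$ for $1\le i\le n_c$, so that $\hat u^*(s_i)=\hat q(s_i)/h_i$. Since $1/h_i=O(\varepsilon)$, for small $\varepsilon$ we also have
$$2\operatorname{Re}\sum_{i=1}^{n_c}\frac{q_0(s_i)}{h_i\,\omega'(s_i)}\ne1. \tag{14}$$

For odd $\nu$, choose a non-real $h_0$ on the circle
$$|p_0(s_0)h_0-\hat u(s_0)|^2=|\hat u(s_0)|^2-r(s_0).$$
Its radius is positive for small $\varepsilon$, because $|\hat u(s_0)|\to\infty$. With this choice, $(\hat u,p_0,q_0)$ satisfies (12).

**III) Only the zero solution exists.** Consider a solution of (6). Divisibility and $[p]_\nu=[q]_\nu$ give
$$p=\ell p_0,\qquad q=\ell\hat q+\eta q_0,$$
where $\ell$ is a real polynomial of degree at most $e$ and $\eta\in\mathbb R$, with $\eta=0$ if $\gamma=\nu$.

Let $\delta:=u-\ell\hat u$. The degree statement in (13) implies $2\operatorname{Re}[\ell\hat u]_{\nu-1}=[\ell p_0+\ell\hat q]_{\nu-1}$. Therefore (11) gives, for $1\le i\le n_c$,
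$$\deg\delta<\nu,\qquad\delta(s_i)=0,\qquad\delta^*(s_i)=\eta\,\frac{q_0(s_i)}{h_i},\qquad2\operatorname{Re}[\delta]_{\nu-1}=\eta.$$

If $\nu$ is even, Lagrange interpolation of $\delta^*$ shows that $2\operatorname{Re}[\delta]_{\nu-1}$ is $\eta$ times the left-hand side of (14). Hence $\eta=0$, and so $\delta=0$.

If $\nu$ is odd, then $\gamma=\nu$ and $\eta=0$. Thus $\delta$ is a purely imaginary multiple of $\omega/(x-s_0)$. Equation (12) gives $\operatorname{Re}(\bar h_0\delta(s_0))=0$. Since $h_0$ is not real, $\delta=0$ again.

In both cases, $|v|^2=\ell^2(|\hat u|^2-r)$ on $\mathbb R$. By (13), the right-hand side is negative for large $x$ unless $\ell=0$. Hence $p,q,u,v$ all vanish, and Lemma A.2 applies. ∎

### Proof of Proposition III.1

Choose a real basis in which all $l_{i2}w_{i2}\ne0$. We seek
$$N=\begin{bmatrix}n_1&\omega/\varepsilon+n_2\\\varepsilon n_3&n_4\end{bmatrix},$$
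with real entries, where $n_1$ is monic of degree $\nu+1$, $\deg n_2<\nu$, $\deg n_3\le\nu$ and $\deg(n_4-x\omega)<\nu$. The hypotheses of Lemma II.1 become
$$\begin{aligned}\varepsilon n_3(s_i)l_{i1}+n_4(s_i)l_{i2}&=p(s_i)w_{i2},\\ n_1n_4-(\omega+\varepsilon n_2)n_3&=pq,\\ n_1(s_i)l_{i1}+n_2(s_i)l_{i2}&=p(s_i)w_{i1}.\end{aligned}$$

Set $\varepsilon=0$. The first line determines $n_4$ and makes it coprime to $\omega$. The second is then a square linear system of size $2\nu+2$ for $(n_1,n_3)$. It is nonsingular, because $\tilde n_1n_4=\omega\tilde n_3$ with $\deg\tilde n_3<\deg n_4$ forces $\tilde n_3=0$. The third line determines $n_2$.

The Jacobian at this solution is block triangular and nonsingular. The implicit function theorem gives a real solution for small $\varepsilon\ne0$. ∎

### Proof of Proposition III.2

Padding $K$ with zero columns reduces the claim to $m=3$. Complete the targets to $p,q$ of degree $\nu$, with $p,q,\omega$ pairwise coprime.

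Given any data, choose a basis in which $\sum_i(w_i-l_i)$ is a multiple of $e_1$. Let $l_i',w_i'$ consist of the last two entries of $l_i,w_i$, and let $L',W'$ be the corresponding matrices. The real polynomial vectors
$$a:=\omega\sum_i\frac{l_i'}{x-s_i},\qquad\tilde a:=\omega\sum_i\frac{w_i'}{x-s_i}$$
have degree below $\nu$ and satisfy $[a]_{\nu-1}=[\tilde a]_{\nu-1}$, but are otherwise arbitrary. After a small perturbation, this common coefficient is non-zero and neither vector vanishes anywhere in $\mathbb C$. In particular, all $l_i'$ and $w_i'$ are non-zero.

Use the polynomials of degree below $\nu$ as the state space, and define
$$cu:=[u]_{\nu-1},\qquad Fu:=xu-(cu)p,\qquad B':=a^\perp .$$
This is the observer form, so $\det(xI-F)=p$ and $c(sI-F)^{-1}u=u(s)/p(s)$.

Since $a(s_i)$ is parallel to $l_i'$, the expression $P_i:=-a^\perp l_i'/(x-s_i)$ is a polynomial of degree below $\nu-1$. The matrix $P$ with these columns satisfies $cP=0$ and $PS=FP+B'L'$.

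We have $Pv=0$ exactly when $\omega\sum_iv_il_i'/(x-s_i)$ is everywhere parallel to $a$. It must then be a constant multiple of $a$, since $a$ has no zeros and has degree $\nu-1$. Hence $\ker P$ is spanned by the all-ones vector $\mathbf 1$, and the range of $P$ is $\ker c$. As $(W'-L')\mathbf 1=0$, there is a real $C'$ with $C'P=W'-L'$.

We claim that $(c,F-B'C')$ is observable. Otherwise, some $Pv\ne0$ is an eigenvector of $F-B'C'$, say with eigenvalue $\zeta$, and
$$P(S-\zeta I)v=B'W'v.$$
Applying $c$ shows that $W'v$ is a multiple of $[a]_{\nu-1}=W'\mathbf 1$. After subtracting a multiple of $\mathbf 1$ from $v$, we have $W'v=0$ and so $(S-\zeta I)v=\sigma\mathbf 1$. If $\sigma=0$, then some $w_i'=0$. If $\sigma\ne0$, then $\tilde a(\zeta)=0$. Both are impossible.

We may therefore choose a real $b$ such that $F-B'C'-bc$ has characteristic polynomial $q$. For $\varepsilon\neq0$, the triple
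$$F,\qquad B=[\,\varepsilon b\ \ B'\,],\qquad C=\begin{bmatrix}c/\varepsilon\\C'\end{bmatrix}$$
has pole polynomial $p$ and zero polynomial $q$.

Replace $l_i'$ by $l_i'+\varepsilon v_i$. The last two entries on the left of (1) tend to $w_i'$ as $\varepsilon\to0$, and the first equals
$$l_{i1}+c(s_iI-F)^{-1}(b\,l_{i1}+B'v_i).$$
This can be made equal to $w_{i1}$ by the choice of $v_i$, since $c(s_iI-F)^{-1}B'=a^\perp(s_i)/p(s_i)\ne0$. Lemma A.1 concludes the proof. ∎

### Proof of Corollary III.1

We shrink the stability region, as Byrnes and Anderson [13] did for output feedback. Take non-zero points $s_i$, at most one of them real, and let $p_0=q_0=x^\nu$. The proof of Theorem III.1 b) applies, since it does not need $p_0$ and $q_0$ to be coprime.

By Lemma A.2, there are $\varrho>0$ and a non-empty open set of data, with non-zero $l_i,w_i$, for which no model of order $\nu$ has all roots of $pq$ in $|x|<\varrho$. Lower orders are excluded too, because a model can be padded with hidden modes at $x=0$.

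Choose $\lambda_0>1+1/\varrho$ and $\mu_i=\lambda_0+1/s_i$. Then $\mathfrak f$ maps both the left half-plane and the unit disc into $|x|<\varrho$, so none of these models is stable and minimum-phase.

Finally, apply Proposition III.1 with the roots of $p$ and $q$ in the image of the stability region. Formula (2) with $D=I$ gives the required plant. ∎
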